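# NEAR-MINMAX OPTIMIZATION BASED ON HESSIAN EIGENVECTOR ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A second-order optimizer can step only as far as its model of the loss stays accurate, and Hessian drift limits that distance. The ELMO algorithm of Anonymous (2027) assumes Lipschitz Hessian eigenvalues and eigenvectors and is minmax-optimal for a single step. Like cubic-regularized Newton, however, it needs order $\epsilon^{-3/2}$ iterations to reach gradient norm $\epsilon$. We solve the minmax problem for the entire run, up to a subpolynomial factor. Given a bounded Hessian with Lipschitz eigenvectors, and no bound on eigenvalue drift, our deterministic algorithm uses $\epsilon^{-1-o(1)}$ queries in every dimension. Every randomized algorithm needs $\Omega(\epsilon^{-1}/\log^4\epsilon^{-1})$ queries, already in the plane.

## 1 INTRODUCTION

The Hessian of a loss can drift in two ways: its eigenvalues can change, and its eigenvectors can rotate. The usual Hessian-Lipschitz assumption charges both to one constant. Which of the two makes optimization expensive?

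Anonymous (2027) bounds them separately. That paper's main result (its Lemma 3.1 and equation 7) bounds the loss by a sum of cubics, one per eigenvector, and derives ELMO as the minmax step against this bound. This leaves open what the best algorithm achieves over many steps. To our knowledge, the best dimension-free guarantee under these assumptions is still the $O(\epsilon^{-3/2})$ rate of Nesterov & Polyak (2006).

We show that rotation determines the cost, and that eigenvalue drift of any speed costs only a subpolynomial factor. Below, $L_\sigma$ bounds the Hessian, $L_R$ is the Lipschitz constant of its eigenvectors, and $\Delta$ bounds the initial suboptimality.

**Our contributions**

1. We introduce REMO, which finds a point of gradient norm at most $\epsilon$ with
$$\left(1+\frac{L_R\Delta}{\epsilon}\right)\left(\frac{L_\sigma\Delta}{\epsilon^2}\right)^{o(1)}$$
queries, under weaker assumptions than ELMO's (Theorem 3.4).
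2. We prove a lower bound with the same exponent of $\epsilon$, valid even when the eigenvalues are Lipschitz (Theorem 4.1).
3. We show that ELMO is polynomially slower than this rate (Proposition 4.2). We also show that its eigenvalue assumption, read literally, forces the loss to be separable, so that $\epsilon^{-o(1)}$ queries suffice (Proposition 4.3).

Appendix A contains the proofs, and Appendix B discusses limitations.

## 2 BACKGROUND AND NOTATION

**Assumption 1.** *The loss $f:\mathbb R^n\to\mathbb R$ is $C^2$, its Hessian satisfies $\|\mathcal H\|\le L_\sigma$, and $f(\theta_0)-\inf f\le\Delta$.*

**Assumption 2** (Lipschitz eigenvectors). *There are orthogonal matrices $V(\theta)=[v_1(\theta),\dots,v_n(\theta)]$ with*
$$\mathcal H(\theta)v_i(\theta)=\lambda_i(\theta)v_i(\theta),\qquad \lambda_1(\theta)=\min_i\lambda_i(\theta),\qquad \|V(\theta)-V(\varphi)\|\le L_R\|\theta-\varphi\|.$$

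Anonymous (2027, Assumption 2) additionally requires all eigenvalues to be sorted and Lipschitz.

**Definition 1.** A *query* at $\theta$ returns $f(\theta)$, $\nabla f(\theta)$, $\mathcal H(\theta)$, and the columns of $V(\theta)$ up to sign. A point is *$\epsilon$-stationary* if $\|\nabla f\|\le\epsilon$ there.

ELMO obtains $V$ from its EIGEN subroutine. When the eigenvalues are distinct, $\mathcal H$ determines $V$ up to signs, and a query is an ordinary second-order query.

**Notation 1.** Norms are Euclidean or spectral. We write $B(r)$ for the closed ball of radius $r$ about $0$, $e_1$ for the first coordinate vector, and $\Pi=I-e_1e_1^\top$. Curves are Lipschitz, and their derivatives are taken almost everywhere. The constants in $O(\cdot)$ are absolute, and $C_*$ is an absolute constant chosen large enough after all of them.

### 2.1 RELATED WORK

**Dimension-free bounds** Cubic regularization attains $O(\epsilon^{-3/2})$ under a Lipschitz Hessian (Nesterov & Polyak, 2006). Martínez & Raydan (2017) study separable cubic models like ELMO's. With access to $p$ Lipschitz derivatives, the rate is $O(\epsilon^{-(p+1)/p})$ (Birgin et al., 2017). These rates are optimal without further structure (Carmon et al., 2020). Under Assumption 2, we obtain a smaller exponent than all of them using two derivatives.

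**Multiple scales and valleys** Kelner et al. (2022) use recursion across curvature scales for convex functions that split over fixed orthogonal subspaces. Our recursion handles rotating subspaces and nonconvex losses. Following a valley floor goes back to Gelfand & Tsetlin (1961). Wen et al. (2024) study training dynamics under an eigengap and a slowly turning bottom eigenvector. We also borrow the parametrization of Minty (1962), sign-based coordinate step sizes from Riedmiller & Braun (1993), and one-dimensional bisection as in Chewi et al. (2023).

**Lower bounds in the plane** Hidden paths give lower bounds for general smooth functions (Vavasis, 1993; Bubeck & Mikulincer, 2020), and Hollender & Zampetakis (2023) show that the deterministic planar complexity is $\Theta(1/\epsilon)$. These results do not control eigenvectors. We use a multiscale unpredictable path in the style of Häggström & Mossel (1998), and separate the eigenvalues by a fast oscillation, a device of Nash (1954). The idea that a periodic function can have distinct Hessian eigenvalues everywhere comes from the 2026 counterexamples to the Loewner and Carathéodory conjectures (on which see Ando & Umehara, 2026). We verify our example directly.

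## 3 A ROTATION-AWARE OPTIMIZATION ALGORITHM

We aim to move a distance of almost $1/L_R$ in each phase. Over that distance, rotation mixes the stiffest directions into the flattest ones. It hardly mixes directions whose curvatures differ by a moderate factor $K$, so we remove stiffness one factor of $K$ at a time.

### 3.1 PER-PHASE DESCENT

The basic step solves a nearly diagonal system of equations.

**Definition 2.** For $\kappa\ge2$, a map $\Psi:B(\rho)\to\mathbb R^n$ is *$\kappa$-diagonal* if, for every pair $z,\tilde z$, there is a diagonal matrix $D$ with entries in $[1/2,\kappa]$ such that
$$\|\Psi(z)-\Psi(\tilde z)-D(z-\tilde z)\|\le\frac{\|z-\tilde z\|}{100\kappa}.$$

**Lemma 3.1** (Coordinatewise inversion). *Let $\Psi$ be $\kappa$-diagonal on $B(\rho)$. If $\|b-\Psi(0)\|\le\rho/10$, then $\Psi(z)=b$ has a unique solution, which is 3-Lipschitz in $b$. It can be found to accuracy $\delta\le\rho/2$ with $O(\log\kappa\cdot\log(\rho/\delta))$ evaluations of $\Psi$, each with error at most $\delta/(100\kappa)$.*

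**Notation 2.** Fix a point $\theta$ with $G=\|\nabla f(\theta)\|>0$, a length $s>0$, an integer $m\ge1$, and a number $K$. Set $\mu=G/s$, and suppose that
$$K\ge\max\{C_*,160^m\},\qquad K^m\ge4(1+L_\sigma/\mu),\qquad L_Rs\le K^{-13}.\tag{1}$$
Choose coordinates in which $\theta=0$ and $V(0)=I$, and define
$$F(y)=f(y)+\tfrac\mu2\|y\|^2,\qquad g=\nabla F,\qquad p=v_1^\top g,\qquad q=g-pv_1.$$
For each *level* $k=0,\dots,m-1$, put
$$\tau_k=K^{m-k}\mu,\qquad r_k=160^{-k}K^4s,\qquad \Phi_k(y)=y+\frac{q(y)-q(0)}{\tau_k}.$$

Inverting $\Phi_k$ resembles a proximal step in every eigendirection except $v_1$.

**Definition 3.** Level $k$ is *regular* if there is a 9-Lipschitz map $Y_k:B(r_k)\to\mathbb R^n$ with $Y_k(0)=0$ and $\Phi_k\circ Y_k=\mathrm{id}$, on whose image
$$|p|\le\tau_kr_k,\qquad v_j^\top(\nabla^2F)v_j\ge-\tau_k/2\quad(j\ge2).$$
For such a level, define
$$\Psi_k(z)=Kz-(K-1)Y_k(z),\qquad \Theta_k(z)=z_1e_1+2K^3\,\Pi\!\left(\frac{q(0)}{\tau_k}+z-Y_k(z)\right).$$

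**Lemma 3.2** (Level trichotomy). *Level $0$ is regular, and $Y_0(z)$ is the fixed point of the $\frac12$-contraction $y\mapsto z-(q(y)-q(0))/\tau_0$ of $B(2r_0)$. If level $k$ is regular, at least one of the following holds.*

1. *(Descent.) $f(Y_k(\pm r_ke_1/4))\le f(0)-sG$ for some choice of sign.*
2. *(Valley.) $\Theta_k$ is $2K^3$-diagonal on $B(r_k/16)$, and Lemma 3.1 defines $\gamma_k(t)=Y_k(\Theta_k^{-1}(te_1))$ for $|t|\le r_k/200$. On this curve $q=0$, and $F(\gamma_k(0))\le F(0)+sG/K$.*
3. *(Next level.) $k+1\le m-1$, the map $\Psi_k$ is $K$-diagonal on $B(r_k/16)$, and level $k+1$ is regular with $Y_{k+1}=Y_k\circ\Psi_k^{-1}$.*

**Remark 1.** *An eigenvalue can change quickly only along its own eigenvector (Lemma A.1). As a result, $\lambda_1\le\lambda_j$ remains approximately true when its two sides are evaluated at different points (Lemma A.3). This is why only one direction needs a nonconvex search.*

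A *phase* does two things at every level: it evaluates $Y_k(\pm r_ke_1/4)$, and it runs the bisection of Appendix A.4 along $\gamma_k$. These points are computed to accuracy $K^{-2m-5}s$ by applying Lemma 3.1 recursively. Every loop is capped at the iteration count from its analysis, so the phase need not know which levels are regular.

**Lemma 3.3** (Phase descent). *Under (1), a phase makes $O(m\log^2K)^{m+3}$ queries. One of them is at a point $y$ satisfying*
$$f(y)\le f(\theta)-sG/64\tag{2}$$
*or*
$$\|\nabla f(y)\|\le G/2\quad\text{and}\quad f(y)\le f(\theta)+2sG/K.\tag{3}$$

### 3.2 FROM PHASE DESCENT TO AN ALGORITHM

Repeating phases gives the Rotating-Eigenbasis Multiscale Optimizer (REMO). Its parameters are
$$\ell=\log\left(e^e+\frac{L_\sigma\Delta}{\epsilon^2}\right),\quad m=\left\lceil\sqrt{\ell/\log\ell}\,\right\rceil,\quad K=C_*e^{12\sqrt{\ell\log\ell}},\quad E=\frac{\epsilon}{K^{13}(L_R+\epsilon/\Delta)}.$$

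> **Algorithm 1** REMO
>
> **Require:** $\epsilon,\theta_0,L_\sigma,L_R,\Delta$
>
> Set $\theta\leftarrow\theta_0$. While $G=\|\nabla f(\theta)\|>\epsilon$:
> 1. Run a phase at $\theta$ with $s=E/G$.
> 2. Replace $\theta$ by a queried point satisfying (2) or (3).

**Theorem 3.4** (Query complexity of REMO). *Under Assumptions 1 and 2, in every dimension, REMO finds an $\epsilon$-stationary point with at most*
$$\left(1+\frac{L_R\Delta}{\epsilon}\right)\exp\left(O\big(\sqrt{\ell\log\ell}\big)\right)$$
*queries.*

## 4 MINMAX OPTIMALITY OVER THE ENTIRE RUN

**Theorem 4.1** (Lower bound). *There are absolute constants $c,T_0>0$ with the following property. Suppose that*
$$T=\frac{\min\{L_R\Delta,\sqrt{L_\sigma\Delta}\}}{\epsilon}\ge T_0.$$
*For every randomized algorithm making at most $cT/\log^4T$ queries, there is a smooth $f:\mathbb R^2\to\mathbb R$ satisfying Assumptions 1 and 2 on which it returns an $\epsilon$-stationary point with probability below $1/4$. The Hessian of $f$ is $L_\sigma L_R$-Lipschitz and has distinct eigenvalues everywhere.*

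For fixed positive $L_\sigma,L_R,\Delta$, the minmax complexity is therefore $\epsilon^{-1\pm o(1)}$. When $L_R^2\Delta\le L_\sigma$, the two bounds also share the leading factor $L_R\Delta/\epsilon$.

**ELMO does not attain this rate** Anonymous (2027) requires a positive lower bound on ELMO's Lipschitz parameters. Slow examples then exist in one dimension, as they do for cubic regularization (Cartis et al., 2010).

**Proposition 4.2.** *Fix $L,L_\sigma,\Delta>0$. For all small $\epsilon$, there is an $f:\mathbb R\to\mathbb R$ satisfying Assumption 1, with $L$-Lipschitz $f''$, on which ELMO with Lipschitz parameters at least $L$ needs $\Delta\sqrt L/(8\epsilon^{3/2})$ iterations.*

**The directional eigenvalue assumption** The eigenvalues in Theorem 4.1 are Lipschitz in Euclidean distance, which is the form of drift that Anonymous (2027) estimates in practice. That paper's formal assumption is directional:
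$$|\lambda_i(\theta)-\lambda_i(\varphi)|\le\bar L^i\,|(\theta-\varphi)^\top v_i(\theta)|\quad\text{for all }\theta,\varphi,i.\tag{4}$$
This is much more restrictive.

**Proposition 4.3.** *Under Assumptions 1 and 2 and (4), Assumption 2 also holds with the constant matrix $V(\theta_0)$ and $L_R=0$. Hence REMO, run with this matrix, needs only $\epsilon^{-o(1)}$ queries.*

The example in Proposition 4.2 satisfies (4). Under either reading of its assumptions, ELMO has a suboptimal exponent and REMO has the optimal one.

## 5 CONCLUSION

Lipschitz eigenvectors lower the exponent of the second-order query complexity from $3/2$ to $1$, and no algorithm can lower it further. The rotation rate $L_R$ governs the cost. The Hessian norm enters only subpolynomially, and the dimension and eigenvalue drift do not enter at all.

## A PROOFS

In Sections A.1–A.4, $H=\nabla^2F$ and $\lambda_i$ denotes its $i$-th eigenvalue. Adding $\mu I$ changes neither the eigenvectors nor their order. Put $\eta=K^{-9}$. When a level is fixed, we drop its index from $\tau,r,Y,\Phi,\Psi,\Theta$. By (1),
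$$L_Rr\le\eta,\qquad K^3s\le r\le K^4s,\qquad \tau\ge K\mu,\qquad G\le\tau r/K^4,\qquad \|H\|\le\tau_0/4.\tag{5}$$

### A.1 PRELIMINARY LEMMAS

The first lemma is an integrated form of the classical Codazzi identity that needs only two derivatives.

**Lemma A.1** (Eigenvalue transport). *If a curve $\gamma:[a,b]\to\mathbb R^n$ satisfies $v_j(\gamma)^\top\gamma'=0$, then*
$$|\lambda_j(\gamma(b))-\lambda_j(\gamma(a))|\le L_R\int_a^b\|(H-\lambda_jI)\gamma'\|.$$

*Proof.* For $h>0$, set $v=v_j(\gamma)$, $\gamma_h=\gamma+hv$, $\tilde v=v_j(\gamma_h)$, and $\psi_h=v^\top(g(\gamma_h)-g(\gamma))/h$. Then $\psi_h\to\lambda_j(\gamma)$ as $h\to0$. Since $v^\top H(\gamma)\gamma'=0$,
$$\psi_h'=v'^\top\frac{g(\gamma_h)-g(\gamma)}h+\frac{v^\top H(\gamma_h)\gamma_h'}h.$$
The first term converges boundedly to $\lambda_jv'^\top v=0$. We have $v^\top\gamma_h'=0$, and $\tilde v$ is an eigenvector at $\gamma_h$, so
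$$v^\top H(\gamma_h)\gamma_h'=(v-\tilde v)^\top\big(H(\gamma_h)-\lambda_j(\gamma_h)I\big)\gamma_h'.$$
Use $\|v-\tilde v\|\le L_Rh$, integrate, and let $h\to0$. □

**Lemma A.2.** *At a regular level,*
$$q(Y(z))=q(0)+\tau(z-Y(z)),\tag{6}$$
*and $\|g\|=O(\tau r)$ and $\|V-I\|\le9\eta$ on the image of $Y$. For a curve $z$ in $B(r)$, the curve $\gamma=Y\circ z$ satisfies*
$$\gamma'=Dz'+O(\eta\|z'\|),\qquad D=\operatorname{diag}\left(1,\frac{\tau}{\tau+\lambda_2},\dots,\frac\tau{\tau+\lambda_n}\right).\tag{7}$$
*In particular, $Y$ is 3-Lipschitz and*
$$v_1^\top\gamma'=z_1'+O(\eta\|z'\|),\qquad p'=\lambda_1v_1^\top\gamma'+O(\eta\tau\|z'\|).\tag{8}$$

*Proof.* Equation (6) restates $\Phi\circ Y=\mathrm{id}$. The bounds on $g$ and $V$ follow from (5), (6), $|p|\le\tau r$, and $\|Y\|\le9r$. Differentiating $q=(I-v_1v_1^\top)g$ along $\gamma$ gives
$$q'=(I-v_1v_1^\top)H\gamma'+O(L_R\|g\|\|\gamma'\|).$$
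Therefore
$$z'=\gamma'+q'/\tau=VD^{-1}V^\top\gamma'+O(\eta\|\gamma'\|).\tag{9}$$
Multiply by $VDV^\top$. Then $\|D\|\le2$, $\|\gamma'\|\le9\|z'\|$, and $\|V-I\|\le9\eta$ give (7). For (8), also use $p'=v_1^\top H\gamma'+v_1'^\top g$. □

**Lemma A.3** (Comparison with the axis). *At a regular level, let $R=r/4$ and $c(t)=Y(te_1)$. Every $y\in Y(B(r/16))$ has the following properties.*

*(a) $p(y)=p(c(t))+O(\eta\tau r)$ for some $|t|\le R/2$.*

*(b) If $|\beta|\le\tau$ and $\lambda_1(c(t_0))\ge\beta$ for some $|t_0|\le R$, then $\lambda_j(y)\ge\beta-O(\eta\tau)$ for all $j\ge2$.*

*Proof.* **Curves orthogonal to $v_1$.** Fix $|t_0|\le R$ and a map $w:[-r/2,r/2]\times[0,1]\to e_1^\perp$ with $\|w\|\le r/4$. Suppose $w$ is 1-Lipschitz in its first argument and $r$-Lipschitz in its second. Let $\mathcal Z$ be the compact convex set of $(r/16)$-Lipschitz functions $\zeta$ on $[0,1]$ with $\zeta(0)=t_0$. Define
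$$z(u)=\zeta(u)e_1+w(\zeta(u),u),\qquad\gamma=Y\circ z,\qquad (\mathcal T\zeta)(u)=\zeta(u)-\int_0^uv_1(\gamma)^\top\gamma'.$$
Since $\|z'\|\le2r$, (8) gives $(\mathcal T\zeta)'=O(\eta r)$, so $\mathcal T$ maps $\mathcal Z$ into itself. It is continuous in the uniform norm, because uniformly convergent curves with a common Lipschitz bound have weakly convergent derivatives. Schauder's theorem gives a fixed point, and for it $v_1^\top\gamma'=0$.

Along this curve, $p'=O(\eta\tau r)$ by (8) and $q'=O(\tau r)$ by (6). Hence $H\gamma'=q'+p'v_1+pv_1'=O(\tau r)$. Lemma A.1 bounds the oscillation of $\lambda_1$ along $\gamma$ by $O(\eta)(\tau+\sup_\gamma|\lambda_1|)$. Absorbing the supremum yields
$$|\lambda_1(\gamma(1))-\lambda_1(\gamma(0))|\le O(\eta)\big(\tau+|\lambda_1(\gamma(0))|\big).\tag{10}$$

**Part (a).** Write $y=Y(x)$, and take $t_0=x_1$ and $w(t,u)=(1-u)\Pi x$. The curve joins $y$ to some $c(t)$ with $|t|\le r/8$, and $p$ changes by $O(\eta\tau r)$ along it.

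**Part (b).** Let $\Gamma$ be the integral curve of $v_1$ through $y$. The image under $Y$ of the open ball is open, by invariance of domain. So $\Gamma$ stays in this image until $\Phi(\Gamma)$ reaches $\partial B(r)$. Until then, (9) gives
$$(\Phi\circ\Gamma)'=v_1+O(\eta)=e_1+O(\eta).$$
Thus $\Phi\circ\Gamma$ traces a graph $\{te_1+w_0(t):|t|\le r/2\}$ through $x$, where $w_0$ is 1-Lipschitz with values in $e_1^\perp\cap B(r/4)$. The construction above, with $w(t,u)=uw_0(t)$, joins $c(t_0)$ to a point $b$ of $\Gamma$.

The arc of $\Gamma$ between $y$ and $b$ has length at most $2r$. Let $\bar\lambda$ be the maximum of $|\lambda_j|$ on it. By (8) and $|p|\le\tau r$, the integral of $\lambda_1$ over the arc is $O(\tau r)$ in absolute value. Since $\lambda_1\le\lambda_j\le\bar\lambda$,
$$\int|\lambda_1|=2\int\max\{\lambda_1,0\}-\int\lambda_1=O\big(r(\tau+\bar\lambda)\big).$$
The arc is orthogonal to $v_j$. Applying Lemma A.1 and absorbing $\bar\lambda$ as before gives
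$$|\lambda_j(b)-\lambda_j(y)|\le O(\eta)(\tau+|\lambda_j(y)|).$$
Combining this with (10) and $\lambda_1(b)\le\lambda_j(b)$, we obtain, for an absolute constant $C$,
$$\lambda_1(c(t_0))-C\eta\big(\tau+|\lambda_1(c(t_0))|\big)\le\lambda_j(y)+C\eta\big(\tau+|\lambda_j(y)|\big).$$
The maps $\lambda\mapsto\lambda\pm C\eta|\lambda|$ are increasing, so (b) follows. □

### A.2 LEMMA 3.1: COORDINATEWISE INVERSION

*Proof.* Definition 2 implies
$$\langle\Psi(z)-\Psi(\tilde z),z-\tilde z\rangle\ge\|z-\tilde z\|^2/3.\tag{11}$$
Hence $\langle\Psi(z)-b,z\rangle>0$ on $\partial B(\rho)$, and Brouwer's theorem gives a solution $z^*$. Inequality (11) also gives uniqueness, the Lipschitz bound, and $\|z^*\|\le0.3\rho$.

Suppose $\|z^0-z^*\|\le d$ with $\delta\le d\le0.3\rho$. One *sweep* proceeds as follows.

1. Measure the residual $\omega\approx\Psi(z^0)-b$, and set $a_i=1/\kappa$ for all $i$.
2. Repeat $\lceil\log_2(2\kappa)\rceil$ times: measure the residual at the point with coordinates $z_i^0-2a_i\omega_i$, and double each $a_i$ for which this residual has the same strict sign as $\omega_i$.
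3. Return the point with coordinates $z_i^0-a_i\omega_i$.

A measured residual at $z$ equals $D(z-z^*)+e$, where $D$ is as in Definition 2 and $e$ includes the evaluation error. Let $\nu_i$ be twice the largest $|e_i|$ so far in the sweep. Fix $i$, orient that coordinate so that $\omega_i\le0$, and write $x=z_i^*-z_i^0$ and $w=a_i|\omega_i|$. The first measurement gives
$$|\omega_i|/\kappa-\nu_i\le x\le2|\omega_i|+\nu_i.$$

A doubling occurs only if $2w\le x+\nu_i$. Thus $0\le w\le x+\nu_i$ throughout, and every trial satisfies
$$|2w-x|\le|x|+2\nu_i.\tag{12}$$
A refusal to double implies $2w\ge x-\nu_i$. If there is no refusal, the final $w$ is at least $2|\omega_i|\ge x-\nu_i$. In both cases, the final $w$ satisfies
$$|w-x|\le|x|/2+\nu_i.\tag{13}$$

While all evaluated points lie within $3d/2$ of $z^*$, they lie in $B(\rho)$ and have $\|e\|\le d/(40\kappa)$. There are at most $\kappa^2$ of them, so $\|\nu\|\le d/20$. By (12), the next trial also lies within $3d/2$ of $z^*$. By induction and (13), the sweep ends within $0.6d$ of $z^*$. Start from $z^0=0$ and run $O(\log(\rho/\delta))$ sweeps. □

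### A.3 LEMMA 3.2: LEVEL TRICHOTOMY

*Proof.* On $B(2r_0)$, (5) gives $\|g\|\le\tau_0r_0$. There $q$ has Lipschitz constant at most $\tau_0/4+2\eta\tau_0\le\tau_0/2$. The stated map is therefore a $\frac12$-contraction of $B(2r_0)$ for each $z\in B(r_0)$, and its fixed point is 2-Lipschitz in $z$. Since $\|H\|\le\tau_0/4$, level $0$ is regular.

Now fix a regular level, take $R$ and $c$ from Lemma A.3, and put $\alpha=\tau/K^3$.

**Case 1: $F(c(t))\le F(0)+\mu R^2/4$ for $t=R$ or $t=-R$.** By (7), $c'=e_1+O(\eta)$, so $\|c(t)\|\ge0.9R$. Thus $f(c(t))\le f(0)-\mu R^2/8\le f(0)-sG$. This is alternative 1.

**Case 2: $\lambda_1(c(t_0))\ge\alpha$ for some $|t_0|\le R$.** Lemma A.3(b) gives $\lambda_j\ge\alpha/2$ on $Y(B(r/16))$ for $j\ge2$. Put $\kappa=2K^3$. By (7), along a segment in $B(r/16)$ the derivative of $\Theta$ is diagonal up to an error $O(\kappa\eta)\le1/(100\kappa)$. Its diagonal entries are $1$ and $\kappa\lambda_j/(\tau+\lambda_j)\in[1/2,\kappa]$. Integration shows that $\Theta$ is $\kappa$-diagonal.

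Since $\|\Theta(0)\|\le\kappa G/\tau\le2r/K$, Lemma 3.1 applies to $b=te_1$ for $|t|\le r/200$. By (6),
$$\Theta(z)=z_1e_1+(\kappa/\tau)\,\Pi q(Y(z)).$$
On $\gamma_k$, the vector $q$ is therefore parallel to $e_1$. It is also orthogonal to $v_1=e_1+O(\eta)$, so it vanishes.

Let $z^*=\Theta^{-1}(0)$, so that $z_1^*=0$ and $\|z^*\|\le3\kappa G/\tau$. For $u\in[0,1]$, set $y_u=Y(uz^*)$ and
$$\phi(u)=F(y_u)+\frac{\|q(y_u)\|^2}{2\tau}.$$
By (6), $\phi'=p\,v_1^\top y_u'+q^\top z^*$. The second term equals $(\tau/\kappa)\,\Theta(uz^*)^\top z^*$, which is nonpositive by (11). By (8), the first term is $O(\tau r\eta\|z^*\|)=O(sG/K^2)$. Hence
$$F(\gamma_k(0))=\phi(1)\le F(0)+\frac{G^2}{2\tau}+O(sG/K^2)\le F(0)+\frac{sG}K.$$
This is alternative 2.

**Case 3: neither case holds.** Write $h=F\circ c$ and $P=p\circ c$. On $[-R,R]$, equations (5), (7), and (8) give
$$|h'-P|\le\alpha R,\qquad P'\le3\alpha,\qquad|P(0)|\le\alpha R.$$
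Thus $P\le4\alpha R$ on $[0,R]$, and
$$\mu R^2/4<h(R)-h(0)\le5\alpha R^2.$$
It follows that $K^{m-k}=\tau/\mu>K^3/20>K$, so $k+1\le m-1$.

For $t\in[0,R/2]$, integrate separately over $[0,R/2]$ and $[R/2,R]$:
$$0<h(R)-h(0)\le\alpha R^2+2\alpha R^2+\tfrac R2\big(P(t)+3\alpha R\big).$$
So $P(t)\ge-9\alpha R$. The same argument applies to $h(-t)$ and $-P(-t)$, giving $|P|\le9\alpha R$ on $[-R/2,R/2]$. Consequently $P'\ge-18\alpha$ on a set of positive measure, and (8) gives a $t_0$ with $\lambda_1(c(t_0))\ge-20\alpha$.

Lemma A.3 now shows that, on $Y(B(r/16))$,
$$|p|\le10\alpha R\le\tau_{k+1}r_{k+1},\qquad\lambda_j\ge-21\alpha\ge-\tau_{k+1}/2\quad(j\ge2).$$
By (7), the derivative of $\Psi$ along segments in $B(r/16)$ is diagonal up to $O(K\eta)$. Its diagonal entries are $1$ and $(\tau+K\lambda_j)/(\tau+\lambda_j)\in[1/2,K]$. So $\Psi$ is $K$-diagonal, and $\Psi(0)=0$.

By Lemmas 3.1 and A.2, $Y_{k+1}=Y\circ\Psi^{-1}$ is 9-Lipschitz on $B(r/160)=B(r_{k+1})$. Finally, (6) gives $\Psi=\Phi_{k+1}\circ Y$, so $\Phi_{k+1}\circ Y_{k+1}=\mathrm{id}$. This is alternative 3. □

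### A.4 LEMMA 3.3: PHASE DESCENT

*Proof.* Start at level $0$ and apply alternative 3 until alternative 1 or 2 holds. This happens at some level $k\le m-1$.

Let $\delta=K^{-2m-5}s$. Inside $B(10r_0)$, moving a point by $\delta$ changes $g$ by at most $G/100$. It changes $f$ and $F$ by at most
$$O(\tau_0r_0\delta)\le\frac{G^2}{10^5\tau_0}\le\frac{sG}K.\tag{14}$$
So alternative 1 gives (2).

**Bisection.** Suppose alternative 2 holds. Put $h=F\circ\gamma_k$ and $\pi=e_1^\top g\circ\gamma_k$. By (6), $\gamma_k(t)=\Theta^{-1}(te_1)+q(0)/\tau$. This curve is 3-Lipschitz, and its first coordinate has derivative $1$. Since $g=pv_1$ on it,
$$h'=(1+O(\eta))\pi,\qquad\|g\circ\gamma_k\|\le2|\pi|,\qquad|\pi'|\le\tau_0.$$
Let $\hat h,\hat\pi$ denote the values observed at the computed approximations of $\gamma_k(t)$.

Set $a=0$, and stop there if $|\hat\pi(0)|\le G/20$. Otherwise choose $b=\pm r/200$ with $\hat\pi(0)b<0$, and stop at $b$ if $\hat h(b)\le\hat h(0)$. If neither stop occurs, then
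$$\hat h(a)\le\min\{\hat h(0),\hat h(b)\},\qquad|\hat\pi(a)|>G/20,\qquad\hat\pi(a)(b-a)<0.\tag{15}$$
Now repeatedly examine the midpoint $t$ of $a$ and $b$.

- If $\hat h(t)>\hat h(a)$, replace $b$ by $t$.
- Otherwise, if $|\hat\pi(t)|\le G/20$, stop at $t$.
- Otherwise, $t$ becomes $a$, and the old endpoint in the direction $-\hat\pi(t)$ becomes $b$.

Each step preserves (15) and halves $w=|b-a|$. If the search did not stop, then after $O(m\log K)$ steps we would have $G/(200\tau_0)<w\le G/(100\tau_0)$. On that interval, $\pi$ would have the sign of $\hat\pi(a)$ and magnitude at least $0.03G$. Hence $h(a)-h(b)\ge0.015Gw>2G^2/(10^5\tau_0)$, contradicting (14) and (15).

The point $y$ at which the search stops satisfies $F(y)\le\hat h(0)\le F(0)+2sG/K$. If $\|y\|\ge s/4$, then
$$f(y)\le f(0)+2sG/K-sG/32,$$
which gives (2). If $\|y\|<s/4$, the stop was not at $t=\pm r/200$, so $|\hat\pi|\le G/20$ there. Then $\|g(y)\|\le G/4$ and $\|\nabla f(y)\|\le G/4+\mu s/4=G/2$. Since $f\le F$, this gives (3).

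**Query count.** For $i<k$, to evaluate $Y_{i+1}$ to accuracy $\delta'$, invert $\Psi_i$ to accuracy $\delta'/6$ and apply $Y_i$. By Lemma 3.1, evaluations of $Y_i$ to accuracy $\delta'/K^3$ suffice. Similarly, evaluating $\gamma_k$ to accuracy $\delta$ requires $Y_k$ to accuracy $\delta/K^7$.

All accuracies are thus $sK^{-O(m)}$, and each inversion makes $O(m\log^2K)$ calls. At most $m$ inversions are nested. The contraction for $Y_0$, the bisection, and the loop over levels each contribute a further factor of at most $O(m\log K)$. □

### A.5 THEOREM 3.4: QUERY COMPLEXITY OF REMO

*Proof.* Since $m\le2\sqrt{\ell\log\ell}$, we have $K\ge160^m$. In each phase $G>\epsilon$, so $L_Rs\le K^{-13}$ and $\mu=G^2/E\ge\epsilon^2/\Delta$. Also $K^m\ge4e^\ell$. Thus (1) holds, and Lemma 3.3 applies with $sG=E$.

Call a phase a *descent* if its chosen point satisfies (2). Any point with $f\le f(\theta_0)$ has gradient norm at most $\sqrt{2L_\sigma\Delta}$. Starting from such a point, at most $2\ell$ consecutive non-descents can occur, because each halves the gradient. Together they raise $f$ by at most $4\ell E/K\le E/128$.

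Each such run, together with the descent that follows it, therefore lowers $f$ by at least $E/128$. By induction, every run starts with $f\le f(\theta_0)$. The number of descents is at most
$$128\Delta/E=128K^{13}(1+L_R\Delta/\epsilon).$$
Finally, $\ell$, $K^{13}$, and $O(m\log^2K)^{m+3}$ are all $\exp(O(\sqrt{\ell\log\ell}))$. □

### A.6 THEOREM 4.1: LOWER BOUND

*Proof.* We use coordinates $(t,y)$ and take $\theta_0=0$. Let $M=2^J$ for a large integer $J$.

**Step 1: a random path.** Fix a smooth function $b:\mathbb R\to[0,1]$ supported in $[0,3]$ and equal to $1$ on $[1,2]$. Let $\chi\le M+1$ be smooth and nondecreasing, with $\chi(t)=t$ for $t\le M$ and with its first three derivatives bounded by absolute constants. For independent $\xi_{h,j}$ uniform on $[0,1]$, set
$$\gamma(t)=\frac{c_0}J\sum_{h\in\{1,2,4,\dots,M/2\}}\ \sum_{0\le j<2M/h}\xi_{h,j}\,h\,b\!\left(\frac{\chi(t)}h-j\right).$$
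At most three bumps per scale are nonzero at any point. For a small absolute $c_0>0$, the first three derivatives of $\gamma$ are therefore bounded by $1/10$, and $|\gamma|\le M/2$. Also $\gamma(0)=0$.

**Step 2: a trench with exponential walls.** Choose a smooth cutoff $\psi:\mathbb R\to[0,1]$ that is symmetric about $J$, equals $1$ on $[2,2J-2]$, vanishes outside $[1,2J-1]$, and has its first three derivatives bounded by absolute constants. Let $\omega(x)$ be the probability density proportional to $\psi(x)\operatorname{sech}(x-J)$. Define
$$d=y-\gamma(t),\qquad S=\int_{|d|}^\infty\omega,\qquad A=1+M\omega(|d|).$$
The first three derivatives and the tail integrals of $\operatorname{sech}$ are $O(\operatorname{sech})$, and $\operatorname{sech}(x-J)=O(1/M)$ wherever $\psi\ne1$. Hence $1\le A=O(M)$ and
$$\min\{S,1-S\}=O(A/M),\qquad M\|\nabla^iS\|+\|\nabla^iA\|=O(A)\quad(i=1,2,3).\tag{16}$$

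Set
$$u_0=\sqrt{1+t^2+y^2},\qquad u_1=\sqrt{1+(t-M)^2}-2M,\qquad f_0=(1-S)u_0+Su_1.$$
In the *tube* $|d|\le2J$, we have $M\le u_0-u_1\le4M$. Outside it, $S=0$. By (16), the second and third derivatives of $f_0$ are $O(A)$.

Call the part of the tube with $|t-M|<1$ the *goal*. We claim that $\|\nabla f_0\|\ge A/10$ outside the goal. With $\nu=\operatorname{sign}(d)(-\gamma',1)$,
$$\nabla f_0=(1-S)\nabla u_0+S\nabla u_1+(u_0-u_1)\,\omega(|d|)\,\nu.$$
By (16), there are three cases.

- If $A\ge5$, then $\|\nabla f_0\|\ge M\omega-1\ge A/2$.
- If $A<5$ and $S=O(1/M)$, then $|d|\ge J$, so $\|\nabla u_0\|\ge0.9$. Moreover, $\nu^\top\nabla u_0\ge-|\gamma-t\gamma'|/u_0\ge-1/5$. For every $a\ge0$, this gives $\|\nabla u_0+a\nu\|^2\ge0.81-0.4a+a^2\ge0.77$. Thus $\|\nabla f_0\|\ge1/2$.
- If $A<5$ and $1-S=O(1/M)$, the point is in the tube, and $(1,\gamma')^\top\nabla f_0=\partial_tu_1+O(1/M)$. For $|t-M|\ge1$, we have $|\partial_tu_1|\ge1/\sqrt2$, so $\|\nabla f_0\|\ge1/2$.

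**Step 3: separating the eigenvalues.** For a small absolute constant $a_0>0$, let
$$U=-\cos t-\cos y+a_0\left[\cos(t-y)-\tfrac14\cos(2t+2y)+\tfrac16\cos(3t+y)+\tfrac16\cos(t+3y)\right].$$
Then
$$U_{ty}=a_0\big[1-(1-\cos(t-y))(1-\cos(2t+2y))\big],\qquad U_{tt}-U_{yy}=\cos t-\cos y+O(a_0).$$
If $\cos t=\cos y$, then $t\equiv\pm y\pmod{2\pi}$, so $U_{ty}=a_0$. The zero set of $U_{ty}$ on the torus is compact and does not depend on $a_0$, so $|\cos t-\cos y|$ is bounded below on it. For small $a_0$, the eigenvalue gap $\sqrt{(U_{tt}-U_{yy})^2+4U_{ty}^2}$ therefore never vanishes. By periodicity, it has a positive lower bound.

Define $f_1(\theta)=f_0(\theta)+N^{-3/2}A(\theta)U(N\theta)$. By (16),
$$\nabla f_1=\nabla f_0+O(AN^{-1/2}),\qquad\nabla^2f_1=N^{1/2}A\big[(\nabla^2U)(N\theta)+O(N^{-1/2})\big].$$
Fix $N$ to be a large absolute constant. Then $\|\nabla f_1\|\ge1/20$ outside the goal. Everywhere, the eigenvalue gap of $\nabla^2f_1$ is $\Omega(A)$, and $\|\nabla^3f_1\|=O(A)$.

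The angle of the eigenbasis is half the argument of the nonvanishing vector $(\partial_{tt}f_1-\partial_{yy}f_1,\,2\partial_{ty}f_1)$. It has a smooth lift to the plane, with gradient $O(\|\nabla^3f_1\|/\text{gap})=O(1)$.

So there is an absolute $C\ge1$ for which the sorted eigenvector matrix is $C$-Lipschitz and $f_1(0)-\inf f_1$, $\|\nabla^2f_1\|$, and $\|\nabla^3f_1\|$ are at most $CM$. Outside the tube, $f_1$ equals the fixed *background* $u_0+N^{-3/2}U(N\theta)$.

**Step 4: the goal is hard to find.** Fix the algorithm's random seed. Count its output as a query, and let $Q$ bound the total number of queries. A query at $(t,y)$ has *time* $\chi(t)$, and it is a *hit* if it lies in the tube. The *frontier* is the maximum of $0$ and all hit times so far. Reaching the goal requires a frontier above $M-1$.

Bump $(h,j)$ has *support* $[jh,(j+3)h]$ and *core* $[(j+1)h,(j+2)h]$. Call it *guessed* if the first hit with time in its support has time in its core.

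Suppose a query moves the frontier from $a$ to $a'\ge a+4$. Choose the scale $h$ with $4h\le a'-a<8h$ and a bump of that scale whose core contains $a'$. Its support starts after $a$, so this query guesses it. A bump is guessed at most once. Hence the final frontier is at most
$$4Q+\sum_{(h,j)\text{ guessed}}8h.\tag{17}$$

Put $\vartheta=c_0/(2000J^3)$. Call a bump *heavy* if more than $\vartheta h$ queries have time in its support. Each time lies in at most four supports per scale, so heavy bumps contribute at most $32JQ/\vartheta$ to (17).

Now fix one bump and condition on all other variables $\xi$. Until the first hit in its support, every answer is independent of $\xi_{h,j}$. Up to and including that hit, the queries follow a fixed sequence, namely the one obtained by answering every query in the support with the background.

A fixed query in the core is a hit with probability at most $4J/(c_0h/J)$. If the bump is guessed and not heavy, one of the first $\lfloor\vartheta h\rfloor$ queries of this sequence that lie in its support is such a hit. This has probability at most $4\vartheta J^2/c_0=1/(500J)$.

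Non-heavy bumps therefore contribute at most $16M/500$ to (17) in expectation. By Markov's inequality, they contribute more than $M/4$ with probability below $1/4$. If $Q\le\vartheta M/(200J)=\Theta(M/J^4)$, the remaining contributions total at most $M/4$. So the goal is reached with probability below $1/4$. Averaging over the seed gives one fixed path for which this holds.

**Step 5: scaling.** Let $\beta=\min\{L_R/C,\sqrt{L_\sigma/\Delta}\}$, and let $M$ be the largest power of two not exceeding $\beta\Delta/(40C\epsilon)$. Then $M=\Theta(T)$. Define
$$f(\theta)=\frac{40\epsilon}{\beta}f_1(\beta\theta).$$
Its initial gap is at most $\Delta$, its Hessian norm is at most $\beta^2\Delta\le L_\sigma$, and its third derivative is at most $\beta^3\Delta\le L_\sigma L_R$. Its eigenvector matrix is $L_R$-Lipschitz. Its gradient norm is at least $2\epsilon$ outside the rescaled goal, so Step 4 completes the proof. □

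### A.7 PROPOSITIONS 4.2 AND 4.3

*Proof of Proposition 4.2.* Let $\theta_0=0$ and $X=\Delta/(4\epsilon)$. Define $f$ by $f(0)=0$, $f'(0)=-2\epsilon$, and
$$f''(\theta)=\min\{L\max\{\theta-X,0\},L_\sigma\}.$$
For small $\epsilon$, its initial gap is $\Delta/2+O(\epsilon^{3/2}/\sqrt L)\le\Delta$. On $[0,X]$, ELMO's step with parameter $L_t\ge L$ is $\sqrt{2|f'|/L_t}\le2\sqrt{\epsilon/L}$. Every $\epsilon$-stationary point lies beyond $X$. □

*Proof of Proposition 4.3.* By (4), $\lambda_i$ is constant on every hyperplane $\theta+v_i(\theta)^\perp$. If two of these hyperplanes are not parallel, they intersect, and every other one meets at least one of them. In that case $\lambda_i$ is constant on $\mathbb R^n$. Otherwise $v_i$ is constant, by continuity.

Let $\mathcal I$ index the constant eigenvectors, and let $W$ be the orthogonal complement of their span. Every Hessian preserves $W$, so
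$$f(\theta)=\sum_{i\in\mathcal I}\phi_i(v_i^\top\theta)+\psi(\operatorname{proj}_W\theta),$$
where $\nabla^2\psi$ has constant eigenvalues. The Laplacian of $\psi$ is then constant, so its second derivatives are bounded harmonic functions. By Liouville's theorem, they are constant. Thus $V(\theta_0)$ diagonalizes every $\mathcal H(\theta)$, with the same eigenvalues $\lambda_i(\theta)$. Apply Theorem 3.4 with $L_R=0$. □

## B LIMITATIONS AND FUTURE WORK

First, our upper and lower bounds differ by a subpolynomial factor, and we do not know whether it can be made polylogarithmic. When $L_R^2\Delta>L_\sigma$, they match in the exponent of $\epsilon$ but not in the other parameters.

Second, REMO uses exact queries and has very large constants. We make no claim about stochastic training or practical speed.

Third, where eigenvalues coincide, the oracle must return the eigenvectors specified in Assumption 2. An arbitrary eigendecomposition is covered only where the eigenvalues are distinct.

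Finally, Assumption 2 is strong. Together with the lower bound of Carmon et al. (2020), Theorem 3.4 shows that a Lipschitz Hessian cannot replace it. Extending the result to slowly rotating clusters of eigenvectors is a natural next step.
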